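\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[textheight=22cm,textwidth=15.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\hh}{\mathfrak h}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Frequency delocalization of skew-symmetric Hankel and Reverse Circulant random matrices}}
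\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Reverse Circulant and the Symmetric Circulant matrices have eigenbases in which every vector is a combination of at most two plane waves. Bose and Mukherjee found four patterned random matrices for which reversing the signs in one triangle produces a new limiting spectral distribution: the skew-symmetric Hankel, the skew-symmetric Reverse Circulant, the modified Toeplitz and the modified Symmetric Circulant. We prove that for each of these four, almost surely, all but $o(n)$ vectors of any orthonormal eigenbasis are asymptotically orthogonal to every plane wave. The inputs have mean zero and variance one, and are either i.i.d.\ or independent with uniformly bounded moments of each order.

In Fourier coordinates the matrices converge to Gaussian operators on $\Z$, built from entries that are proportional to the inverse distance and share one random coefficient along each anti-diagonal. This decay is the conjectured borderline for Anderson localization. We prove that these operators almost surely have no eigenvalues. The results are qualitative and give no rate of delocalization.
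\end{abstract}

\section{Introduction}
Let $\{x_s\}_{s\ge0}$ be a sequence of independent real random variables, the \emph{input sequence}. A \emph{patterned matrix} with \emph{link function} $L$ is the $n\times n$ matrix $A_n=((x_{L(j,k)}))$. Table~\ref{tab} lists the four patterns that concern us. For each of them, the empirical distribution of the eigenvalues of $n^{-1/2}A_n$ converges to a \emph{Limiting Spectral Distribution} (LSD); see \citet{BDJ} and \citet{BS}.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Matrix & Notation & $L(j,k)$ & Version with a new LSD\\
\hline
Hankel & $H_n$ & $j+k$ & $\widetilde H_n$\rule{0pt}{14pt}\\
Reverse Circulant & $RC_n$ & $(j+k)\bmod n$ & $\widetilde{RC}_n$\\
Toeplitz & $T_n$ & $|j-k|$ & $\widehat T_n$\\
Symmetric Circulant & $SC_n$ & $\dist(j-k,n\Z)$ & $\widehat{SC}_n$\\
\hline
\end{tabular}
\caption{Four patterns and the sign changes studied in this article.}\label{tab}
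\end{table}

\citet{BM} introduced the \emph{skew-symmetric} and the \emph{modified} versions
\[
\widetilde A_n(j,k)=\sgn(k-j)\,A_n(j,k),\qquad \widehat A_n(j,k)=\sgn(n+1-j-k)\,A_n(j,k).
\]
By computing moments, they found that the LSD changes in the four cases in the last column of the table and in none of the other four. Moments do not reveal what the sign change does to the structure of the matrix. The LSDs of $RC_n$ and $SC_n$ are explicit because the eigenvectors can be taken to be combinations of two plane waves. One may hope that after the sign change a typical eigenvector is still essentially made of a bounded number of plane waves.

This turns out to be a borderline question about Anderson localization. In Fourier coordinates, the jump of the sign couples the frequencies $a$ and $b$ with a strength of order $1/|a-b|$. Since the work of \citet{And} and \citet{Lev}, this rate has been regarded as critical for random couplings in one dimension: a localized state meets a resonant partner with probability of order one on each dyadic scale, and so should not exist. See also \citet{Mir}. \citet{Bog} and \citet{BG} found numerically that the eigenvectors of the ordinary Toeplitz and Hankel matrices are multifractal in frequency.

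The closest rigorous results that we know concern models with more independence. \citet{AW13,AW16} developed resonance counting into a method for proving continuous spectrum for operators with a random potential, and applied it on trees. Their criterion rests on the rank one theory of \citet{SW}. \citet{FYY} bound localization lengths from below for power-law band matrices with independent entries and polynomially growing band width. In the other direction, \citet{JS} prove pure point spectrum for a one-dimensional Anderson model with power-law hopping of exponent above $3/2$. In our limit operators there is no potential, and a single variable governs a whole anti-diagonal. Changing it is a perturbation of infinite rank and of both signs. The variable that couples two distant frequencies also acts strongly at their midpoint.

In this article we prove that the limit operators have no eigenvalues (Theorem~\ref{thm:op}). We deduce that, under the usual assumptions on the input, all but $o(n)$ eigenvectors of $\widetilde H_n$ and $\widetilde{RC}_n$ are asymptotically orthogonal to every plane wave (Theorem~\ref{thm:skew}). The same holds for $\widehat T_n$ and $\widehat{SC}_n$ (Theorem~\ref{thm:mod}). For the two circulant patterns this gives a dichotomy: the sign change which preserves the LSD preserves localization in frequency, and the one which alters the LSD destroys it.

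The plan of counting resonances comes from \citet{Lev} and \citet{AW16}. The main new step is to show that the two states of a resonant pair are not unusually large at their midpoint. The embedding into a larger circulant follows \citet{SV}, and a related operator limit was used by \citet{BiS} for heavy-tailed Toeplitz matrices.

\section{Preliminaries}
The inputs always have mean $0$ and variance $1$. As in \citet{BM}, we impose one of the following conditions.

\medskip
\noindent\textbf{(A1).} The $x_s$ are independent and bounded by a common constant.

\noindent\textbf{(A2).} The $x_s$ are i.i.d.

\noindent\textbf{(A3).} The $x_s$ are independent and $\sup_s\E|x_s|^k<\infty$ for every $k$.
\medskip

For a unit vector $\psi\in\C^n$ and a normal $n\times n$ matrix $A$, put
\[
\|\psi\|_*=\sup_{\theta\in\R}\frac1{\sqrt n}\Big|\sum_{j=1}^n\psi(j)e^{-ij\theta}\Big|,\qquad
\mm(A)=\sup\frac1n\sum_{k=1}^n\|\psi_k\|_*,
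\]
where the last supremum is over all orthonormal eigenbases $\{\psi_k\}$ of $A$. Thus $\mm(A_n)\to0$ says that all but $o(n)$ eigenvectors have overlap $o(1)$ with all unit plane waves simultaneously.

We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For $S\subset\Z$, $\one_S$ is the coordinate projection. The notation $u\lesssim v$ means $u\le Cv$. We use four known inequalities.

\begin{lemma}\label{lem:known}
(i) \textup{\citep{BSo}} If $A$ is self-adjoint, $B$ is self-adjoint and Hilbert--Schmidt, and $\varphi$ is Lipschitz, then $\|\varphi(A+B)-\varphi(A)\|_2\le \mathrm{Lip}(\varphi)\|B\|_2$.

(ii) \textup{\citep[Chapter II, \S5]{St}} If $\mathsf m$ is a Hilbert space valued measure on $\R$ of total variation $\nu$, then, uniformly in $\eta,t>0$,
\[
\Big|\Big\{E:\Big\|\int\frac{\mathsf m(d\lambda)}{\lambda-E-i\eta}\Big\|>t\Big\}\Big|\lesssim\frac\nu t .
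\]

(iii) \textup{\citep[Theorem 1.3]{Tr}} If $Y_k$ are independent centred Hermitian $D\times D$ matrices and $Y_k^2\le N_k^2$ for fixed Hermitian $N_k$, then
\[
\PP\big(\big\|\textstyle\sum Y_k\big\|\ge t\big)\le2D\exp\big(-t^2/(8\|\sum N_k^2\|)\big).
\]

(iv) \textup{\citep[Theorem 6.7]{BLM}} Let $F$ be a function of independent variables, and let $\Delta_s(x)$ be the largest change of $F(x)$ that can be caused by altering $x_s$. If $\sum_s\Delta_s^2\le v$ everywhere, then $\PP(|F-\E F|>t)\le2e^{-t^2/(2v)}$.
\end{lemma}

\section{A common limit operator}
Let either $d=1$ and $\Sigma=\{1\}$, or $d=2$ and $\Sigma=\{\sigma_1,\sigma_2\}$, where
$\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$\sigma_2=\left(\begin{smallmatrix}0&-i\\i&0\end{smallmatrix}\right)$.
On $\ell^2=\ell^2(\Z;\C^d)$ let $P$ be either the identity or the orthogonal projection with kernel $\sin(\pi(a-b)/3)/(\pi(a-b))$. Put $\hh=\Ran P$. These four choices will correspond to our four matrices. For $j\in\Z$ and $\sigma\in\Sigma$ define
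\[
V^0_{j,\sigma}(a,b)=\frac{i\sigma}{a-b}\,\one_{(a+b=2j+1)},\qquad V_{j,\sigma}=PV^0_{j,\sigma}P .
\]
Each row and each column of $V^0_{j,\sigma}$ has exactly one non-zero block. Therefore
\begin{equation}\label{eq:V}
\|V_{j,\sigma}\one_{\{a\}}\|_2\lesssim\frac1{1+|a-j|},\qquad \Big\|\sum_{j,\sigma}(V^0_{j,\sigma})^2\Big\|\lesssim1 .
\end{equation}
In particular, $V_{j,\sigma}$ is Hilbert--Schmidt. Let $g=(g_{j,\sigma})$ be independent real standard Gaussians. On finitely supported vectors define
\[
K=K(g)=\sum_{j,\sigma}g_{j,\sigma}V_{j,\sigma},\qquad K^0=\sum_{j,\sigma}g_{j,\sigma}V^0_{j,\sigma}.
\]
These are covariant under shifts of $\Z$. Let $\Gamma f=\bar f$ if $d=1$ and $\Gamma f=\sigma_1\bar f$ if $d=2$. Then
\begin{equation}\label{eq:Gamma}
\Gamma V_{j,\sigma}\Gamma=-V_{j,\sigma},\qquad \Gamma K(g)\Gamma=K(-g).
\end{equation}

Let $P_L$ be the $L$-th Fej\'er mean of $P$, a band matrix of norm at most one. Obtain $K^0_L$ from $K^0$ by deleting the entries with $|a-b|>L$ and the terms with $|g_{j,\sigma}|>L$. Then $K_L=P_LK_L^0P_L$ has band width $O(L)$ and norm at most $CL^2$.

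\begin{lemma}\label{lem:approx}
Almost surely $K$ is essentially self-adjoint, and
\[
\E\|(e^{itK}-e^{itK_L})\one_{\{0\}}\|_2^2\lesssim t^2/L.
\]
\end{lemma}
\begin{proof}
For a covariant random matrix $A$ put $[A]^2=\E\|A\one_{\{0\}}\|_2^2$. By stationarity $[A^*]=[A]$. Hence multiplying $A$ on either side by a covariant band matrix of norm at most $c$ increases $[A]$ by at most the factor $c$. Since $\|(P-P_L)\one_{\{0\}}\|_2^2\lesssim1/L$,
\[
[K-P_LK^0P_L]^2=\sum_\sigma\|PV^0_{0,\sigma}P-P_LV^0_{0,\sigma}P_L\|_2^2\lesssim1/L .
\]
Also $[K^0-K_L^0]^2\lesssim1/L$. Thus, for every polynomial $q$,
\[
[(K-K_L)q(K_L)]\lesssim L^{-1/2}\sup_{|\lambda|\le CL^2}|q(\lambda)| .
\]
Taking $q$ close to $(\lambda\pm i)^{-1}$ and letting $L\to\infty$ shows that $K\pm i$ almost surely have dense range. Letting $q$ tend to $e^{is\lambda}$ and using Duhamel's formula gives the estimate.
\end{proof}

We denote the closure again by $K$. It vanishes on $\hh^\perp$. The set of $g$ on which it is defined and self-adjoint is invariant under changes of finitely many coordinates. From now on, eigenprojections and resolvents refer to the restriction to $\hh$.

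\begin{theorem}\label{thm:op}
In each of the four cases, almost surely $K$ has no eigenvalue on $\hh$.
\end{theorem}

\section{Absence of eigenvalues}
Here is the plan of the proof. If eigenvectors exist, then approximate copies of one of them occur with positive density along $\Z$. Take copies at points $x$ and $y$ at distance of order $r$. By slightly changing one variable at $x$ and one at $y$, we bring their energies within $\theta/r$ of each other. This produces an event of probability at least of order $\theta/r$. On that event the two states either mix or fail to mix. They mix with average probability $o(1/r)$, because a state can have only boundedly many first partners. They fail to mix with probability $O(\theta^2/r)$, because this also pins down the variable at the midpoint. For small $\theta$ these estimates are incompatible.

\subsection{The coupling through the midpoint}
Fix a unit vector $\psi\in\hh$. There are $q\in\Z$ and $\sigma\in\Sigma$ such that
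\[
c_0:=\sum_{a+b=q}\ip{\psi(a)}{\sigma(\Gamma\psi)(b)}\ne0 .
\]
Indeed, as a function of $q$ the sum is $\bar\psi*\bar\psi$ when $d=1$. When $d=2$, the two choices of $\sigma$ give non-zero multiples of $\bar\psi_1*\bar\psi_1\pm\bar\psi_2*\bar\psi_2$, where $\psi_1,\psi_2$ are the components of $\psi$. The convolution square of a non-zero $\ell^2$ sequence is non-zero, as its Fourier transform shows.

For $x\le0$ let $\psi^x$ be the translate of $\psi$ by $x$. For $y>0$ let $\psi^y$ be the translate of $\Gamma\psi$ by $y$. For a large integer $r$ put $\Lambda=[-3r,3r]$ and
\[
I_1=\{x\in[-12r,-10r]:x\text{ even}\},\qquad I_2=\{y\in[10r,12r]:y+q\text{ odd}\}.
\]
To $(x,y)\in I_1\times I_2$ we attach the midpoint $m=(x+y+q-1)/2$ and the operator $W=V_{m,\sigma}$. Let $Z_m$ be multiplication by $\one_\Lambda(a)(1+|a-m|)^{-1/2}$. Then
\begin{equation}\label{eq:Z}
\sum_{|m|\le2r}Z_m^2\lesssim(\log r)\one_\Lambda .
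\end{equation}
Given the pair $(x,y)$ and $\beta>0$, call $f\in\hh$ \emph{adapted to $x$} if
\[
\|f-\psi^x\|<\beta,\qquad \|Z_mf\|^2<\beta/r,
\]
and similarly for $y$.

\begin{lemma}\label{lem:coupling}
Let $\beta$ be small and $r$ large. If $f$ is adapted to $x$ and $f'$ to $y$, then $|\ip f{Wf'}|\gtrsim1/r$. If both are adapted to the same point, then $|\ip f{Wf'}|\lesssim\beta/r$. The constants do not depend on $\beta$.
\end{lemma}
\begin{proof}
We have $\ip f{Wf'}=\ip f{V^0_{m,\sigma}f'}$. The entries with $|a-b|\le r$ contribute $O(\|Z_mf\|\|Z_mf'\|)=O(\beta/r)$. The other entries form an operator of norm at most $1/r$. In their contribution we may therefore replace $f,f'$ by the corresponding translates, at a cost $O(\beta/r)$. Approximating $\psi$ by finitely supported vectors, we obtain $ic_0/(x-y)+o(1/r)$ in the first case and $o(1/r)$ in the second.
\end{proof}

The logarithm in \eqref{eq:Z} is removed by the choice of $r$. If $f$ is a random vector with $\E\|f\|^2<\infty$, then the numbers $\E\|\one_{r\le|a|\le30r}f\|^2$ are summable over $r=2^k$. Since $\sum1/k=\infty$,
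\begin{equation}\label{eq:scale}
\E\|\one_{r\le|a|\le30r}f\|^2=o(1/\log r)\quad\text{along a subsequence.}
\end{equation}
The same holds for a random projection of bounded rank, with $\|\cdot\|_2$.

\begin{lemma}\label{lem:zero}
Almost surely, $0$ is not an eigenvalue.
\end{lemma}
\begin{proof}
Otherwise select measurably a unit vector $f(g)$ in the kernel, and put $f(g)=0$ if the kernel is trivial. By separability there is a unit vector $\psi$ with $p=\PP(\|f(g)-\psi\|<\beta)>0$ for every $\beta$. Fix $\beta$ as in Lemma~\ref{lem:coupling} and take $r$ as in \eqref{eq:scale}.

For a pair $(x,y)$, obtain $g'$ from $g$ by resampling $g_{m,\sigma}$. Shifts and \eqref{eq:Gamma} give vectors $f_x\in\ker K(g)$ and $f_y\in\ker K(g')$. The probability that they are within $\beta$ of $\psi^x$ and $\psi^y$ tends to $p^2$ uniformly in the pair, as one sees by approximating with cylinder events. By \eqref{eq:Z} and \eqref{eq:scale}, the average over pairs of $\E(\|Z_mf_x\|^2+\|Z_mf_y\|^2)$ is $o(1/r)$. So for some pair both vectors are adapted with positive probability. But
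\[
0=\ip{f_x}{(K(g')-K(g))f_y}=(g'_{m,\sigma}-g_{m,\sigma})\ip{f_x}{Wf_y},
\]
which contradicts Lemma~\ref{lem:coupling}.
\end{proof}

\subsection{Tuning an eigenvalue}
\begin{lemma}\label{lem:speed}
Almost surely the following holds for every eigenvalue $\mu$, with eigenprojection $\Pi$. There are real numbers $\kappa_{j,\sigma}$, not all zero, such that $\Pi V_{j,\sigma}\Pi=\kappa_{j,\sigma}\Pi$. In particular $\Pi$ has finite rank.
\end{lemma}
\begin{proof}
The eigenvalues are the atoms of a random finite measure, so they can be enumerated measurably. Consider one of them. Then $\Pi(g)$ is a measurable map into the projections with the strong topology, a separable metrizable space. Such a map is continuous in probability under shifts of one Gaussian coordinate. So there are non-zero $v_k\to0$ such that, almost surely, $K+v_kV_{j,\sigma}$ has eigenvalues $\mu_k$ whose projections $\Pi_k$ converge strongly to $\Pi$. Letting $k\to\infty$ in
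\[
v_k^{-1}(\mu_k-\mu)\Pi\Pi_k=\Pi V_{j,\sigma}\Pi_k
\]
gives $\Pi V_{j,\sigma}\Pi=\kappa_{j,\sigma}\Pi$.

Let $\chi(a)=(1-|a|/L)_+$ and $Y_L=\sum\chi(j)g_{j,\sigma}V_{j,\sigma}-K\chi$. By \eqref{eq:V},
\[
\E\|Y_L\|_2^2\lesssim\sum_{j,a}\frac{(\chi(j)-\chi(a))^2}{(1+|j-a|)^2}\lesssim1,
\]
and each fixed column of $Y_L$ tends to zero in $L^2$ as $L\to\infty$. Hence $Y_Lf\to0$ in probability for every random vector $f$. If all $\kappa_{j,\sigma}$ vanish and $f\in\Ran\Pi$ is a unit vector, then $\ip f{Y_Lf}=-\mu\ip f{\chi f}\to-\mu$. So $\mu=0$, which Lemma~\ref{lem:zero} excludes. The rank is finite because $V_{j,\sigma}$ is compact.
\end{proof}

Suppose, for the rest of this section, that Theorem~\ref{thm:op} fails. By Lemma~\ref{lem:speed}, stationarity and separability, there are a non-zero finite rank projection $\Pi^0$ in $\hh$, an element $\sigma_0\in\Sigma$, and numbers $\kappa\ne0$ and $E_0$ with the following properties. First, $\Pi^0V_{0,\sigma_0}\Pi^0=\kappa\Pi^0$. Second, for every $\alpha>0$ the event
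\[
\cT=\{K\text{ has an eigenvalue }\mu\text{ with }|\mu|<E_0\text{ and }\|\Pi-\Pi^0\|_2<\alpha\}
\]
has positive probability. For small $\alpha$ the pair $(\mu,\Pi)$ is unique on $\cT$.

Take the vector $\psi$ of the previous subsection in $\Ran\Pi^0$. We choose $\beta$ small, then $\alpha$ small compared with $\beta$, and then let $r\to\infty$ along a subsequence on which \eqref{eq:scale} holds for $\one_\cT\Pi$. The constants in $O(\alpha)$ and $O(\beta)$ do not depend on $\alpha$ or $\beta$.

Write $V_j=V_{j,\sigma_0}$ and $g_j=g_{j,\sigma_0}$, and let $g+v\mathbf e_j$ be the configuration with $g_j$ increased by $v$. For $x\le0$ let $\cT_x,\mu_x,\Pi_x,\Pi_x^0$ be the translates by $x$ of the objects above. For $y>0$ define $\cT_y,\mu_y,\Pi_y,\Pi^0_y$ in the same way, starting from $\Gamma\Pi^0\Gamma$. By \eqref{eq:Gamma}, statements about $x$ have exact counterparts for $y$, with $\kappa$ replaced by $-\kappa$.

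Suppose that $g$ and $g+v\mathbf e_0$ both lie in $\cT$, with eigenvalues $\mu,\mu'$. Choose eigenvectors $f,f'$ within $\alpha$ of $\psi$. Then $(\mu'-\mu)\ip f{f'}=v\ip f{V_0f'}$, and so
\begin{equation}\label{eq:slope}
\frac12\le\frac{\mu'-\mu}{\kappa v}\le2 .
\end{equation}
Consequently, for all $\lambda\in\R$ and $e>0$,
\begin{equation}\label{eq:density}
\PP\big(\cT,\ |\mu-\lambda|\le e\ \big|\ \text{all coordinates except }g_0\big)\lesssim e .
\end{equation}

Put $\eps=(\log r)^{-3}$. Let $X_j:\hh\to\ell^2$ be multiplication by $\one_{|a-j|\le r^3}(1+|a-j|)^{-1/2}$. From the definition of $V^0_{j,\sigma}$,
\begin{equation}\label{eq:factor}
V_j=X_j^*D_jX_j+O(r^{-3})\quad\text{in norm, with }\|D_j\|\lesssim1 .
\end{equation}
We equip the pairs $(g,E)$, $|E|\le E_0+1$, with the product of $\PP$ and Lebesgue measure. Call $x$ a \emph{candidate} at $(g,E)$ if $g\in\cT_x$ and $|\mu_x-E|\le\eps$. For a candidate put
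\[
R_x=(1-\Pi_x)(K-E-i/r)^{-1}.
\]
Below, each $o(\cdot)$ stands for a deterministic sequence, chosen to decrease slowly enough.

\begin{lemma}\label{lem:regular}
For each $x$, outside a set of $(g,E)$ of measure $o(\eps)$, if $x$ is a candidate then $|g_x|\le1/\eps$ and the following hold.

(i) There is $v=v_x(E)=O(\eps)$ such that $g+v\mathbf e_x\in\cT_x$, with eigenvalue exactly $E$. The corresponding eigenprojection $\Theta_x$ of $K+vV_x$ satisfies
\[
\|\one_{r\le|a-x|\le30r}\Theta_x\|_2^2=o(1/\log r).
\]

(ii) $\|X_xR_xX_x^*\|=o(1/\eps)$ and $\|R_xX_x^*\|_2^2=o(r/\eps)$.

(iii) $\tr X_x\one_{[E-\eps,E+\eps]}(K)X_x^*\lesssim1$.
\end{lemma}
\begin{proof}
Take $x=0$ and drop the index. The bound on $g_0$ is clear.

(i) By \eqref{eq:scale}, the event $\cT^*\subset\cT$ on which $\Pi$ satisfies the required tail bound has $\PP(\cT\setminus\cT^*)\to0$. By continuity of shifts in $L^1$, $\PP(g\in\cT,\ g+v\mathbf e_0\notin\cT^*)\to0$ uniformly for $|v|\le2\eps/|\kappa|$. So the set of such bad $v$ has expected length $o(\eps)$. For $g\in\cT$, extend $v\mapsto\mu(g+v\mathbf e_0)$ to $\R$ with the slope bounds \eqref{eq:slope}. The image of $\{|v|\le2\eps/|\kappa|\}$ contains $[\mu-\eps,\mu+\eps]$, and the image of the bad set has expected length $o(\eps)$.

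(ii) and (iii). Let $\omega=(\log r)^{-2}$, $\Delta=[\mu-\omega,\mu+\omega]$ and
\[
\nu=\tr X(1-\Pi)\one_\Delta(K)X^*=\sum_{|a|\le r^3}\frac{\|\one_{\{a\}}(1-\Pi)\one_\Delta(K)\|_2^2}{1+|a|}.
\]
We claim that $\one_\cT\nu\to0$ in probability. Each fixed term tends to zero. To bound the others, let $\varphi$ be the piecewise linear function that equals $1$ within $e$ of $\mu$ and $0$ at distance $2e$ or more. Put $K'=K-g_0V_0$. By Lemma~\ref{lem:known}(i),
\[
\|\one_{|a|\le2\rho}\varphi(K)\|_2^2\lesssim\|\one_{|a|\le2\rho}\varphi(K')\|_2^2+g_0^2e^{-2}.
\]
The first term on the right is the integral of $\varphi^2$ against a measure of mass $O(\rho)$ that does not depend on $g_0$. By \eqref{eq:density}, its expectation on $\cT$ is $O(e\rho)$. Take $e=\max(\omega,\rho^{-1/3})$. Then the terms with $\rho\le|a|\le2\rho$ contribute $O(\omega+\rho^{-1/3})$ to $\E\one_\cT\nu$. Summing over dyadic $\rho\le r^3$ proves the claim, since $\omega\log r\to0$.

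The trace in (iii) is at most $\operatorname{rank}\Pi+\nu$. For (ii), write $R=R'+R''$ with $R'=R\one_\Delta(K)$. We have $\|R''\|\le2/\omega=o(1/\eps)$ and $\|X\|_2^2\lesssim\log r$, so $R''$ satisfies both bounds. By Lemma~\ref{lem:known}(ii), $\|XR'X^*\|_2\le\sqrt\nu/\eps$ outside a set of $E$ of length $O(\eps\sqrt\nu)$. Finally $\int\|R'X^*\|_2^2\,dE\le\pi r\nu$, and Markov's inequality applies.
\end{proof}

A candidate with the properties in Lemma~\ref{lem:regular} will be called \emph{regular}.

\subsection{Typical pairs of candidates}
Candidates have density only $O(\eps)$, so their midpoints could in principle be exceptional places for the eigenvectors. We rule this out by combining two facts. The candidates are essentially determined by local variables, and the approximate solutions of $Kf=Ef$ on $\Lambda$ lie near a small subspace which is independent of those variables.

Let $\xi_x$ be the indicator that $x$ is a candidate. Let $\tilde\xi_x$ be its conditional expectation, for fixed $E$, given the coordinates $g_{j,\sigma}$ with $|j-x|\le\ell$.

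\begin{lemma}\label{lem:local}
If $\ell=\lceil(\log r)^C\rceil$ with $C$ large enough, then $\int\E|\xi_x-\tilde\xi_x|\,dE=o(\eps)$.
\end{lemma}
\begin{proof}
Take $x=0$, and let primes refer to the configuration in which the coordinates with $|j|>\ell$ are resampled. Then $\E|\xi-\tilde\xi|\le\E|\xi-\xi'|$ and $\PP(\cT\triangle\cT')\to0$. It is therefore enough to show that $\PP(\cT\cap\cT',\ |\mu-\mu'|>\eps^2)\to0$.

Fix a finitely supported $f$ with $\|f-\psi\|<\alpha$. Let $T=\eps^{-3}$ and $L=\lceil T^4\rceil$. For $0\le t\le T$, the Taylor polynomial of $e^{itK_L}$ of degree $O(L^2T)$ approximates it in norm up to $o(1)$. Its action on $f$ involves only coordinates with $|j|\lesssim L^3T$. So Lemma~\ref{lem:approx} gives
\[
\sup_{0\le t\le T}\E|\ip f{(e^{itK}-e^{itK'})f}|\to0 .
\]
On $\cT\cap\cT'$ the inner product is $e^{it\mu}-e^{it\mu'}+O(\alpha)$. If $|\mu-\mu'|>\eps^2$, the average of its modulus over $[0,T]$ is at least $1/2$.
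\end{proof}

\begin{lemma}\label{lem:few}
There are subspaces $\cV_E\subset\ell^2(\Lambda;\C^d)$, depending only on $E$ and the $g_{j,\sigma}$ with $|j|\le5r$, such that $\int\E\dim\cV_E\,dE\lesssim r^{9/10}$ and the following holds with probability tending to one. For all $E$ and all $f$ in the domain of $K$,
\[
\dist(\one_\Lambda f,\cV_E)\lesssim r^{-1/10}\|f\|+r^{1/10}\|\one_\Lambda(K-E)f\| .
\]
\end{lemma}
\begin{proof}
Split $K=K_{\rm in}+K_{\rm out}$, and likewise $K^0$, according to whether $|j|\le5r$. With $\Lambda'=[-4r,4r]$,
\[
\one_\Lambda K-\one_\Lambda K_{\rm in}\one_\Lambda
=\one_\Lambda P\one_{\Lambda'}K^0_{\rm out}P+\one_\Lambda P\one_{\Lambda'^c}K^0_{\rm out}P+\one_\Lambda K_{\rm in}\one_{\Lambda^c}.
\]
We treat the three terms in turn.

Write $Y=\one_{\Lambda'}K^0_{\rm out}$ as a Gaussian series with coefficients $Y_k$. Both $\sum Y_kY_k^*$ and $\sum Y_k^*Y_k$ are diagonal, with norm $O(1/r)$ and trace $O(1)$. By Wick's formula,
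\[
\E\tr(YY^*)^2\le\tr\big(\textstyle\sum Y_kY_k^*\big)^2+2\tr\big(\sum Y_k^*Y_k\big)^2\lesssim1/r .
\]
So $\|Y\|\le r^{-1/5}$ with probability tending to one.

The second term vanishes if $P=1$. Otherwise cut $\Lambda$ into intervals of length about $\sqrt r$. Let $Q$ project onto the span of the functions $e^{\pm i\pi a/3}$ restricted to these intervals, in each component. Its rank is $O(\sqrt r)$. For $b\notin\Lambda'$, the function $1/(a-b)$ varies by $O(\sqrt r/b^2)$ on each interval. Hence
\[
\|(1-Q)\one_\Lambda P\one_{\Lambda'^c}\|_2^2\lesssim\sum_{|b|>4r}r^2b^{-4}\lesssim1/r .
\]
By \eqref{eq:V}, $1-Q$ times the second term has expected squared Hilbert--Schmidt norm $O(1/r)$.

By \eqref{eq:V} again, $\E\|\one_\Lambda K_{\rm in}\one_{\Lambda^c}\|_2^2\lesssim\log r$. Let $\mathcal U$ be spanned by $\Ran Q$ and the left singular vectors of this operator with singular value above $r^{-1/5}$. Then $\E\dim\mathcal U\lesssim\sqrt r$.

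Put $A=\one_\Lambda K_{\rm in}\one_\Lambda-E$ on $\ell^2(\Lambda;\C^d)$. We have shown that, with probability tending to one,
\[
\dist(A\one_\Lambda f,\mathcal U)\lesssim r^{-1/5}\|f\|+\|\one_\Lambda(K-E)f\| .
\]
Let $S$ be the spectral projection of $A$ for $[-r^{-1/10},r^{-1/10}]$ and take $\cV_E=\Ran S+A^{-1}(1-S)\mathcal U$. The distance bound follows, and $\int\operatorname{rank}S\,dE\lesssim r^{9/10}$.
\end{proof}

Let $A_1\subset I_1$ and $A_2\subset I_2$ consist of the regular candidates with $\tilde\xi\ge1/2$. Call $(x,y)\in A_1\times A_2$ \emph{good} if
\begin{align}
\|X_y\Theta_x\|^2&=o\Big(\frac1{\eps r\log r}\Big),&\|X_yR_xX_x^*\|&=o(1/\eps),\label{eq:good1}\\
\|Z_m\Theta_x\|^2&=o(1/r),&\|Z_mR_xX_x^*\|^2&\le\frac{\log r}\eps,\label{eq:good2}
\end{align}
and the same bounds hold with $x$ and $y$ interchanged.

\begin{lemma}\label{lem:good}
We have $\int\E\,\#\{\text{good pairs}\}\,dE\gtrsim\eps^2r^2$.
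\end{lemma}
\begin{proof}
The function $p(E)=\E\xi_x$ does not depend on $x$. It is $O(\eps)$ by \eqref{eq:density}, and its integral is $2\eps\PP(\cT)$. So $p(E)\gtrsim\eps$ on a set $\mathcal E$ of length bounded below. We restrict to $E\in\mathcal E$ and freely discard sets of $(g,E)$ of measure $o(1)$. The sums of $\tilde\xi_x$ over $I_1$ and over $I_2$ have variance $O(\ell r)$. Thus Lemmas~\ref{lem:regular} and~\ref{lem:local} show that $\#A_1$ and $\#A_2$ are both of exact order $\eps r$. We prove that all but $o(\eps^2r^2)$ pairs are good.

Let $w(a)=\sum_{y\in A_2}(1+|a-y|)^{-1}$ and $y_0\in A_2$. Each $\Pi_y$, $y\in A_2$, is an eigenprojection for an eigenvalue in $[E-\eps,E+\eps]$, and has mass bounded below within a bounded distance of $y$. A given eigenprojection serves for only boundedly many $y$. Hence Lemma~\ref{lem:regular}(iii) gives $w(y_0)\lesssim1$. If $y_0$ is the point of $A_2$ nearest to $a$, then $w(a)\le2w(y_0)$. So $w$ is bounded. Also, for $x\in A_1$ we have $w(a)\lesssim\eps$ unless $r\le|a-x|\le30r$. Therefore
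\[
\sum_{y\in A_2}\|X_y\Theta_x\|_2^2=o(1/\log r),\qquad
\sum_{y\in A_2}\|X_yR_xX_x^*\|_2^2=o(r/\eps).
\]
By Markov's inequality, \eqref{eq:good1} holds for all but $o(\eps r)$ values of $y$.

For \eqref{eq:good2} we use a sampling argument in the spirit of \citet{Ru}. We may assume that $\dim\cV_E\le r^{19/20}$. Let $N_m$ be the compression of $Z_m^2$ to $\cV_E$. Call $m$ \emph{light} if $\tr N_m\le r^{-1/40}$. By \eqref{eq:Z}, only $O(r^{39/40}\log r)$ midpoints are not light. They account for $o(\eps^2r^2)$ pairs, which we discard. Let $\sum'$ denote summation over the $y$ with light midpoint. Then $\|\sum'N_m^2\|\lesssim r^{-1/40}\log r$.

The $\tilde\xi_y$, $y\in I_2$, are independent of $\cV_E$, and are mutually independent within each residue class modulo $2\ell+1$. Condition on $\cV_E$ and apply Lemma~\ref{lem:known}(iii) to the matrices $(\tilde\xi_y-p(E))N_m$ in each class, with $t=r^{-1/100}$. The failure probability is smaller than any power of $r$. So we may assume that, for all $x\in I_1$,
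\[
\Big\|\sideset{}{'}\sum_{y\in I_2}\tilde\xi_yN_m\Big\|\lesssim\eps\log r+\ell r^{-1/100}\lesssim\eps\log r .
\]
Split $\one_\Lambda f$ into its components in $\cV_E$ and $\cV_E^\perp$. Using Lemma~\ref{lem:few} and \eqref{eq:Z} for the second component, we get, simultaneously for all $f$ in the domain of $K$,
\[
\sideset{}{'}\sum_{y\in A_2}\|Z_mf\|^2\lesssim(\log r)\Big(\eps\|\one_\Lambda f\|^2+r^{-1/5}\|f\|^2+r^{1/5}\|\one_\Lambda(K-E)f\|^2\Big).
\]
Apply this to the columns of $\Theta_x$. Here $(K-E)\Theta_x=-vV_x\Theta_x$ and $\|\one_\Lambda V_x\|_2^2\lesssim1/r$, so $\sum'\|Z_m\Theta_x\|_2^2=o(\eps)$. Apply it next to the columns of $R_xX_x^*$. Here $\|(K-E)R_xX_x^*\|_2^2\lesssim\log r$, so $\sum'\|Z_mR_xX_x^*\|_2^2=o(r\log r)$. Markov's inequality gives \eqref{eq:good2} for all but $o(\eps r)$ of the remaining $y$. The same argument applies with $x$ and $y$ interchanged.
\end{proof}

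\subsection{Resonant pairs}
For a good pair we can tune both candidates at once and reduce the problem to a fixed finite dimension.

\begin{lemma}\label{lem:glue}
Let $(x,y)$ be good at $(g,E)$. Put $v=v_x(E)$, $u=v_y(E)$ and
\[
K_*=K+vV_x+uV_y,\qquad \tau=u\Theta_xV_y\Theta_y,\qquad
\mathbf h=\begin{pmatrix}0&\tau\\ \tau^*&0\end{pmatrix}.
\]
There is a linear map $F(f_1,f_2)=f_1+f_2+h$ from the external direct sum $\Ran\Theta_x\oplus\Ran\Theta_y$ into the domain of $K$ in $\hh$ such that, on the unit ball, $\|h\|=o(1)$ and $\|Z_mh\|^2=o(1/r)$. Moreover,
\[
(K_*-E)F=F\mathbf h+O(\alpha\|\tau\|)+o(1/r).
\]
\end{lemma}
\begin{proof}
Define $h$ by the linear system
\[
h=-R_xX_x^*\zeta_1-R_yX_y^*\zeta_2,\qquad
\zeta_1=vD_xX_x(f_2+h),\qquad \zeta_2=uD_yX_y(f_1+h).
\]
Substitute the first equation into the other two. The resulting operator acting on $\zeta=(\zeta_1,\zeta_2)$ has norm $o(1)$, by Lemma~\ref{lem:regular}(ii) and \eqref{eq:good1}. So there is a unique solution, and $\|\zeta\|^2=o(\eps/(r\log r))$. The bounds on $h$ and $Z_mh$ follow from Lemma~\ref{lem:regular}(ii) and \eqref{eq:good2}. We also obtain
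\begin{equation}\label{eq:Xh}
\|X_x(f_2+h)\|^2+\|X_y(f_1+h)\|^2=o(1/(\eps r)).
\end{equation}

Let $\rho=(K_*-E)(f_1+f_2+h)$. The eigenvalue equations for $f_1,f_2$ and \eqref{eq:factor} give
\begin{align*}
\rho&=vV_x(f_2+h)+uV_y(f_1+h)+(K-E-i/r)h+ih/r\\
&=\Pi_xX_x^*\zeta_1+\Pi_yX_y^*\zeta_2+o(1/r).
\end{align*}
Call the two main terms $\rho_1$ and $\rho_2$. On the other hand, $\Theta_x(K_*-E)=u\Theta_xV_y$. So \eqref{eq:factor}, \eqref{eq:good1} and \eqref{eq:Xh} give $\Theta_x\rho=\tau f_2+o(1/r)$. Since
\[
\tau=-\Theta_x(K-E)\Theta_y=v\Theta_xV_x\Theta_y,
\]
we likewise have $\Theta_y\rho=\tau^*f_1+o(1/r)$.

The projections $\Theta_x,\Pi_x$ are within $\alpha$ of $\Pi_x^0$, the same holds at $y$, and $\|\Pi^0_x\Pi_y^0\|\to0$. Hence $\Theta_x\rho$ and $\Theta_y\rho$ differ from $\rho_1$ and $\rho_2$ by $O(\alpha)(\|\rho_1\|+\|\rho_2\|)+o(1/r)$. For small $\alpha$ it follows that
\[
\rho=\tau f_2+\tau^*f_1+O(\alpha\|\tau\|)+o(1/r).
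\]
Finally, $F\mathbf h(f_1,f_2)=\tau f_2+\tau^*f_1+o(\|\tau\|)$.
\end{proof}

Fix $0<\theta<1$. We define two events, neither of which refers to a particular energy.

The event $\cG(x,y)$ occurs if there are $E\in\R$ and vectors $f,f'$, adapted to $x$ and $y$ respectively, with $\|(K-E)f\|<2\theta/r$ and $\|(K-E)f'\|<2\theta/r$.

For any $x\le0<y$, the event $\cS(x,y)$ occurs if there are a unit vector $f\in\Ran\Pi^0_x$ and $T>0$ with
\[
\max_{0\le t\le T}\dist(e^{itK}f,\Ran\Pi_x^0+\Ran\Pi_y^0)<\tfrac1{10},\qquad
\dist(e^{iTK}f,\Ran\Pi^0_y)<\tfrac1{10}.
\]
Both events are measurable, since the strict inequalities can be tested on countable dense sets.

\begin{lemma}\label{lem:upper}
For large $r$ we have $\PP(\cG(x,y))\lesssim\theta^2/r$, with a constant independent of $\theta$ and of the pair. Also $\sum_{I_1\times I_2}\PP(\cS(x,y))=o(r)$.
\end{lemma}
\begin{proof}
Take two configurations in $\cG(x,y)$ that differ only in $g_y$ and $g_{m,\sigma}$, by $u$ and $s$ respectively. Let $e$ be the difference of their energies. If $f_1$ is either of the two vectors for the first configuration and $f_2$ is either of those for the second, then self-adjointness gives
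\[
|\ip{f_1}{(uV_y+sW-e)f_2}|\lesssim\theta/r .
\]
Put $\Delta=|u|+|e|+|s|/r$. Take both vectors adapted to $x$, then both to $y$, and then one to each. By Lemma~\ref{lem:coupling} and $\|V_y\psi^x\|\to0$, we find in turn that $|e|$, $|\kappa u+e|$ and $|s|/r$ are $O(\theta/r+\beta\Delta)$. For small $\beta$ this forces $\Delta\lesssim\theta/r$. Thus, given the other coordinates, $\cG(x,y)$ confines $(g_y,g_{m,\sigma})$ to a rectangle with sides $O(\theta/r)$ and $O(\theta)$.

Next suppose that $\cS(0,y)$ and $\cS(0,y')$ both occur, with times $T\le T'$ and with vectors satisfying $\|f-f'\|\le1/10$. The unit vector $e^{iTK}f$ is then within $1/10$ of $\Ran\Pi_y^0$ and within $2/10$ of $\Ran\Pi^0_0+\Ran\Pi^0_{y'}$. This is impossible if $y$, $y'$ and $|y-y'|$ are large, because the two subspaces are nearly orthogonal. The unit sphere of $\Ran\Pi^0$ is compact. So the number of $y$ for which $\cS(0,y)$ occurs is bounded by a constant, and $\sum_y\PP(\cS(0,y))<\infty$. By stationarity, the sum in the lemma is at most $\#I_1\sum_{y\ge20r}\PP(\cS(0,y))=o(r)$.
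\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
Let $(x,y)$ be good at $(g,E)$ and let $|w|\le\alpha\theta/r$. We claim that, for large $r$,
\begin{equation}\label{eq:member}
g+v_x(E)\mathbf e_x+(v_y(E)+w)\mathbf e_y\in\cG(x,y)\cup\cS(x,y).
\end{equation}
By Lemma~\ref{lem:glue}, the operator $K'=K_*+wV_y$ of this configuration satisfies
\[
(K'-E)F=F\mathbf h+O(\alpha)(\|\tau\|+\theta/r).
\]
If $\|\tau\|\le\theta/r$, the vectors $F(\Theta_x\psi^x,0)$ and $F(0,\Theta_y\psi^y)$ show that $\cG(x,y)$ occurs. Otherwise take unit vectors with $\tau f_2=\|\tau\|f_1$ and $\tau^*f_1=\|\tau\|f_2$. For $0\le t\le T=\pi/(2\|\tau\|)$, Duhamel's formula gives
\[
e^{it(K'-E)}f_1=\cos(t\|\tau\|)f_1+i\sin(t\|\tau\|)f_2+O(\alpha).
\]
Since $f_1,f_2$ are within $\alpha$ of $\Ran\Pi_x^0,\Ran\Pi_y^0$, the event $\cS(x,y)$ occurs. This proves \eqref{eq:member}.

Let $\mathcal E_{xy}(g)$ be the set of $E$ at which $(x,y)$ is good. By \eqref{eq:slope}, the points $(v_x(E),v_y(E)+w)$ in \eqref{eq:member} cover an area at least $c\alpha\theta|\mathcal E_{xy}(g)|/r$. They lie in a fixed square of side $O(\eps)$ about the origin. Since $|g_x|,|g_y|\le1/\eps$, a shift by a point of this square changes the Gaussian density by a bounded factor. Integrating over $g$ and over the square, we get
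\[
\frac{\alpha\theta}r\,\E|\mathcal E_{xy}|\lesssim\eps^2\,\PP(\cG(x,y)\cup\cS(x,y)).
\]
Sum over $I_1\times I_2$ and apply Lemmas~\ref{lem:good} and~\ref{lem:upper}. The result is
\[
c\,\theta r\le C\theta^2r+o(r),
\]
where $c,C>0$ do not depend on $\theta$. This is false for $\theta<c/C$ and large $r$.
\end{proof}

\section{The skew-symmetric Hankel and Reverse Circulant}
\begin{theorem}\label{thm:skew}
If the input sequence satisfies (A1), (A2) or (A3), then $\mm(\widetilde H_n)\to0$ and $\mm(\widetilde{RC}_n)\to0$ almost surely.
\end{theorem}
\begin{proof}
For later use we treat two further matrices at the same time. Let $J_n$ reverse the order of the coordinates, and let $B_n$ be one of
\[
\widetilde{RC}_n,\qquad\widetilde H_n,\qquad\widehat{SC}_nJ_n,\qquad\widehat T_nJ_n .
\]
Take $N=n$ in the first and third cases and $N=3n$ in the others. Put $t_j=j-(N+1)/2$. Then $N^{-1/2}B_n$ is the central $n\times n$ block of the skew-symmetric $N\times N$ matrix
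\[
B(j,k)=N^{-1/2}\sgn(k-j)\,w(t_j+t_k).
\]
Here $w$ is $N$-periodic, and is even in the last two cases. Subject to these constraints its values are distinct inputs. Let $U$ be the projection on the central block. We regard $\C^n$ as $\Ran U$.

The vectors $e_\gamma(j)=N^{-1/2}e^{2\pi i\gamma t_j/N}$, with $\gamma\in\Z+\frac12$ and $-N/2<\gamma\le N/2$, form an orthonormal basis. Put
\[
F_n(t)=\frac1N\sum_\gamma\big|\ip{Ue_\gamma}{e^{tUBU}Ue_\gamma}\big|^2,
\]
and let $F_{n,T}$ be its average over $t$ with respect to $\mathcal N(0,T^2)$. Expand in any orthonormal eigenbasis $\{\psi_k\}$ of $B_n$. The Gaussian characteristic function is positive, so
\[
F_{n,T}\ge\frac1N\sum_{k,\gamma}|\ip{e_\gamma}{\psi_k}|^4 .
\]
The coefficients of a unit plane wave in the basis $\{e_\gamma\}$ are values of a Dirichlet kernel, and are bounded in $\ell^{4/3}$ uniformly in the frequency. By H\"older's and Jensen's inequalities, $\mm(B_n)^4\lesssim F_{n,T}$. It remains to prove that
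\begin{equation}\label{eq:goal}
\lim_{T\to\infty}\limsup_{n\to\infty}F_{n,T}=0\quad\text{almost surely.}
\end{equation}

\emph{Reduction to Gaussian inputs.} Each input occurs $O(1)$ times in any row or column, and there are $O(n)$ inputs. By Duhamel's formula, for fixed $T$ the function $F_{n,T}$ is $O(n^{-1/2})$-Lipschitz in the Euclidean norm of the inputs, and its $k$-th derivative in any one input is $O(n^{-k/2})$. The first fact and the strong law of large numbers allow us to truncate and standardize the inputs. So we may assume (A1). Altering $x_s$ then changes $F_{n,T}$ by $O(|\partial_sF_{n,T}|+1/n)$, and the squares of these bounds sum to $O(1/n)$. By Lemma~\ref{lem:known}(iv), $F_{n,T}-\E F_{n,T}\to0$ almost surely. Replacing the inputs by standard Gaussians one at a time changes $\E F_{n,T}$ by $O(n^{-1/2})$ in total, by Taylor's formula. So we may take Gaussian inputs and consider only the mean.

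\emph{Passage to the limit operator.} For integers $|k|<N$,
\[
\sgn(k)=\sum_ps_pe^{2\pi ipk/N},\qquad s_p=-\frac iN\cot\frac{\pi p}N,
\]
where $p$ runs over the half-integers in $(-N/2,N/2]$. With $\hat w(l)=N^{-1/2}\sum_{s\bmod N}w(s)e^{-2\pi ils/N}$, this gives
\begin{equation}\label{eq:fourier}
B=\sum_{l\bmod N}\sum_p\hat w(l)s_p\,e_{l-p}\,e_{-(l+p)}^* .
\end{equation}
Let $\gamma$ be such that $|\gamma|\to\infty$ and $N/2-|\gamma|\to\infty$. Regard $(e_{\gamma+a},e_{-\gamma-a})$ as the two basis vectors at the site $a\in\Z$. For fixed $a,b$ with $a+b$ odd, the term of $iB$ with $p=(b-a)/2$ couples the first vector at $a$ to the second vector at $b$ with coefficient
\[
(1+o(1))\,\frac{2i}\pi\,\hat w\Big(\gamma+\frac{a+b}2\Big)\cdot\frac i{a-b}.
\]
The remaining couplings follow from the fact that $iB$ is Hermitian. Any fixed number of the $\hat w$'s appearing here converge jointly to independent standard Gaussians. These are complex in the first two cases and real in the last two. In the complex case the limiting entries are those of a constant multiple of $K^0$ with $d=2$. In the real case only $\sigma_2$ occurs. Diagonalizing it gives a multiple of $K^0\oplus(-K^0)$ with $d=1$.

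To justify the limit, truncate as in Lemma~\ref{lem:approx}. The projection $U$ is multiplication by the symbol of $P$ evaluated at $2\pi t_j/N$. Replace the symbol by its $L$-th Fej\'er mean; the result acts on the $e_\gamma$ as $P_L$. In \eqref{eq:fourier} keep only $|p|\le L/2$, and truncate the standardized real and imaginary parts of $\hat w$ at level $L$. By Parseval's identity, the expected squared Hilbert--Schmidt error in $UBU$, divided by $N$, tends to zero as $n\to\infty$ and then $L\to\infty$. So does the error in $\E F_n(t)$. For fixed $L$ the truncated matrices are uniformly bounded and have bounded band width. Their exponentials are therefore uniformly approximated by polynomials whose diagonal entries involve finitely many $\hat w$'s. Together with Lemma~\ref{lem:approx}, this yields
\[
\lim_{n\to\infty}\E F_n(t)=\E\big|\ip f{e^{ict\mathsf K}f}\big|^2 .
\]
Here $c\ne0$ is a constant, $\mathsf K$ is $K$ on $\hh$ or $K\oplus(-K)$ on $\hh\oplus\hh$, and $f$ is a fixed vector.

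Let $\nu$ be the spectral measure of $\mathsf K$ at $f$. Then
\[
\lim_{n\to\infty}\E F_{n,T}=\E\iint e^{-c^2T^2(\lambda-\lambda')^2/2}\,\nu(d\lambda)\,\nu(d\lambda').
\]
As $T\to\infty$ this tends to $\E\sum_\lambda\nu(\{\lambda\})^2$, which is zero by Theorem~\ref{thm:op}. This proves \eqref{eq:goal}.
\end{proof}

\section{The modified Toeplitz and Symmetric Circulant}
\begin{theorem}\label{thm:mod}
If the input sequence satisfies (A1), (A2) or (A3), then $\mm(\widehat T_n)\to0$ and $\mm(\widehat{SC}_n)\to0$ almost surely.
\end{theorem}
\begin{proof}
Let $A$ be either matrix and $J=J_n$. Then $JA=-AJ$. So $A\psi=\lambda\psi$ implies $AJ(\psi+iJ\psi)=i\lambda(\psi+iJ\psi)$. Hence the unitary matrix $(1+iJ)/\sqrt2$ takes orthonormal eigenbases of $A$ to orthonormal eigenbases of $AJ$. Since $J$ maps plane waves to plane waves, the inverse of this unitary increases $\|\cdot\|_*$ by at most the factor $\sqrt2$. Thus $\mm(A)\le\sqrt2\,\mm(AJ)$, and the right side tends to zero almost surely by the proof of Theorem~\ref{thm:skew}.
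\end{proof}

\begin{remark}
The other sign change has the opposite effect on the circulant patterns. The entries of $\widetilde{SC}_n$ are a function of $k-j$, and those of $\widehat{RC}_n$ are a function of $j+k$. In both cases the function changes sign under a shift by $n$. So $\widetilde{SC}_n$ is diagonal in the basis $\{e_\gamma\}$, and $\widehat{RC}_n$ maps $e_\gamma$ to a multiple of $e_{-\gamma}$. Hence $\mm\ge1/\sqrt2$ for these two matrices, just as for $SC_n$ and $RC_n$. This is the dichotomy mentioned in the Introduction.
\end{remark}

\begin{remark}
Our proof is by contradiction and gives no rate for $\mm$. The analogy with the numerical results of \citet{BG} suggests that the spectrum of $K$ is singular continuous, and that a typical eigenvector occupies about $n^D$ frequencies for some $0<D<1$. We have not proved either statement.
\end{remark}

\end{document}
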